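# Optimal Limit Path Bounds for Log-Concave Diffusions and for Closed Manifolds of Nonnegative Ricci Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.**

A limit path bound estimates the spectral gap $\lambda$ of a reversible diffusion by applying the canonical path method to the time-$t$ kernel and letting $t\to0$. We determine the strength of the best such bound, when paths may be random and their edges freely weighted, for two classes of $n$-dimensional diffusions. For Brownian motion on a closed connected manifold of nonnegative Ricci curvature, the reciprocal of the best bound lies between $c\tau/\log(n+1)$ and $C\tau$, where $\tau$ is the total variation mixing time from an average starting point. The best bound then misses $\lambda$ by a factor of at most $Cn$. For reflecting Brownian motion in a convex body, and more generally for the Langevin diffusion of a log-concave density, it misses $\lambda$ by a factor of at most $C\log(n+1)$. The constants are universal. Flat tori and the simplex show that none of these orders can be improved.

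## 1 Introduction

The cost of a Markov chain Monte Carlo algorithm depends on the convergence rate of the chain, and canonical paths are among the main tools for bounding this rate. One joins every pair of states by a path and checks that no transition is overloaded. For finite state spaces, see Jerrum and Sinclair [15] and Diaconis and Stroock [10]. For random paths, also called multicommodity flows, see Sinclair [23]. For weighted edges, see Kahale [16]. For chains on $\mathbb R^n$, see Yuen [25].

Yuen [26] carried the method over to continuous time by applying it to the kernel $P^t$ and letting $t\to0$. For reflecting Brownian motion in an $n$-dimensional cube, his straight paths give a bound that falls short of the gap by a factor exponential in $n$. He proposed studying more general families of paths, as well as diffusions on compact manifolds. Two basic questions remain. How much of the loss is inherent in the method? If the best paths do not measure the gap, what do they measure?

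We answer these questions under nonnegative curvature. Let $\lambda$ be the spectral gap and let $1/\kappa$ be the best limit path bound, with random paths and arbitrary weights allowed. Let $\tau$ be the mixing time from an average starting point. Throughout, $c$ and $C$ denote positive universal constants.

* For Brownian motion on a closed connected $n$-manifold with nonnegative Ricci curvature (Theorem 4.3),
$$\frac{c\,\tau}{\log(n+1)}\le\kappa\le C\tau\qquad\text{and}\qquad 1\le\lambda\kappa\le Cn .$$
* For the diffusion of any log-concave density on $\mathbb R^n$, including reflecting Brownian motion in any convex body (Theorem 5.2),
$$1\le\lambda\kappa\le C\log(n+1).$$

Each inequality is attained up to a constant in every dimension. Thus on these manifolds the best paths measure the mixing time, up to a logarithm, even when it is of order $n/\lambda$. In convex bodies the exponential loss can always be reduced to a logarithmic one, and in the cube to a factor below $6$.

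The closest earlier results concern finite chains. Kahale [16] showed that on $N$ states the best weighted flow recovers the gap up to a factor $O(\log^2N)$, in analogy with the theorem of Leighton and Rao [20]. This gives no information on a continuous state space. Sinclair [23] showed that a chain mixing in $m$ steps admits a flow whose length and congestion are both $O(m)$. For $P^t$ the number $m$ is of order $1/t$, and the resulting limit bound is zero. We construct flows that connect most pairs with length and congestion both $O(\sqrt m)$, with constants independent of $n$. In the continuum, geodesic paths give the segment inequality of Cheeger and Colding [6], whose constant is exponential in $n$. The rotation paths of Maurey and Pisier [22] are dimension-free, but rely on the symmetry of Gaussian measure. Other borrowed ideas are credited where they are used.

The rest of this section fixes notation and lists the known results that we need. Section 2 shows that it is enough to connect most pairs of states. Section 3 turns the heat flow into discrete paths. Section 4 treats manifolds, including the converse passage from paths to mixing, and Section 5 treats log-concave densities. Section 6 lists open questions, and two auxiliary lemmas are proved in the Appendix.

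### 1.1 Basic Notations and Path Bounds for Discrete-Time Markov Chains

Let $P$ be a Markov kernel on a standard Borel space $S$, reversible with respect to a probability measure $\pi$. Then $Q(du,dv)=\pi(du)P(u,dv)$ is symmetric. The *spectral gap* $g(P)$ is the largest $g$ such that $(f,(I-P)f)_{L^2(\pi)}\ge g\operatorname{Var}_\pi f$ for all $f\in L^2(\pi)$.

A *path* is a finite sequence $\gamma=(\gamma_0,\dots,\gamma_b)$ in $S$, where $b\ge0$. Its edges are $e_i=(\gamma_{i-1},\gamma_i)$. Let $\mathbf F$ be a finite measure on paths. Its *source*, *sink* and *demand* are its images under $\gamma_0$, $\gamma_b$ and $(\gamma_0,\gamma_b)$. Its *traffic* is the measure $\int\sum_i\delta_{e_i}\,d\mathbf F$ on $S^2$.

**Definition 1.1.** *A flow is a finite measure $\mathbf F$ on paths equipped with weights $\alpha_1,\dots,\alpha_b>0$ such that $\sum_i\alpha_i\le1$. Its load is the measure*
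$$\int\sum_{i=1}^b\alpha_i^{-1}\delta_{e_i}\,d\mathbf F .$$
*The path constant $\rho(P)$ is the infimum of all $\rho$ for which some flow has demand $\pi\otimes\pi$ and load at most $\rho Q$.*

**Proposition 1.1.** *If $\rho(P)<\infty$, then every measurable pseudometric $d$ on $S$ satisfies*
$$\iint d^2\,d\pi\,d\pi\le\rho(P)\int d^2\,dQ. \tag{1}$$
*In particular, $g(P)\ge1/\rho(P)$.*

**Proof.** The triangle and Cauchy–Schwarz inequalities give $d(\gamma_0,\gamma_b)^2\le\sum_id(e_i)^2/\alpha_i$. Integrate this against a flow. For the last claim, take $d(x,y)=|f(x)-f(y)|$. Q.E.D.

**Remark.** The constants $k_\epsilon$ of [25, 26] arise from one path per pair, with $\alpha_i$ proportional to the power $-2\epsilon$ of the density of $Q$ at $e_i$. Hence $k_\epsilon\ge\rho(P)$, and our lower bounds on $\rho$ apply to them. Our upper bounds use the greater freedom of Definition 1.1.

### 1.2 Basic Notations and Limit Path Bounds for Diffusions

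We consider two settings. In each, the state space $S$ is an open subset of a complete $n$-dimensional manifold $M$.

**(M)** $S=M$ is a closed connected Riemannian manifold with nonnegative Ricci curvature, and $\pi$ is normalized volume.

**(L)** $M=\mathbb R^n$, the probability measure $\pi$ has a log-concave density $q=e^{-V}$, and $S$ is the interior of its support.

In both cases $P^t$ is the Markov semigroup of the closure of the form $\int|\nabla f|^2d\pi$ on $C_c^\infty(M)$. Its generator is $L=\operatorname{div}_\pi\nabla$, where $\operatorname{div}_\pi w=\operatorname{div}w-\langle\nabla V,w\rangle$ and $V$ is constant in (M). When $\pi$ is uniform on a convex body, the process is reflecting Brownian motion.

We call $\pi$ *regular* in setting (M), and also in setting (L) when $V$ is smooth on $\mathbb R^n$ with bounded Hessian.

Let $\lambda>0$ be the spectral gap of $L$, so that $g(P^t)=1-e^{-\lambda t}$. Write $Q_t(du,dv)=\pi(du)P^t(u,dv)$ and
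$$\kappa_-=\liminf_{t\to0}t\rho(P^t),\qquad\kappa_+=\limsup_{t\to0}t\rho(P^t).$$
Proposition 1.1 gives the *optimal limit path bound*
$$\lambda\ge1/\kappa_- . \tag{2}$$
The estimates announced above for $\kappa$ hold for both $\kappa_-$ and $\kappa_+$.

With $\|\mu-\nu\|_{TV}=\sup_A|\mu(A)-\nu(A)|$, put
$$\beta(t)=\int\|P^t(x,\cdot)-\pi\|_{TV}\,\pi(dx),\qquad\tau=\inf\{t:\beta(t)\le1/100\}.$$
The function $\beta$ is nonincreasing. On a homogeneous manifold, $\tau$ is the usual worst-case mixing time with threshold $1/100$.

The next lemma is our main source of lower bounds on $\kappa_-$.

**Lemma 1.2.** *In setting (M) or (L), let $f_1,\dots,f_N$ be $1$-Lipschitz, and let $X,X'$ be independent with law $\pi$. Then*
$$E\max_i|f_i(X)-f_i(X')|^2\le4\kappa_-\log(2eN). \tag{3}$$

**Proof.** By truncation we may assume that the functions are bounded. We use Davies's method [9]. Let $f$ be one of them, let $\theta\in\mathbb R$, and put $h_s=P^se^{-\theta f}$. Then
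$$\frac d{ds}\int e^{2\theta f}h_s^2\,d\pi=-2\int e^{2\theta f}\big(|\nabla h_s|^2+2\theta h_s\langle\nabla f,\nabla h_s\rangle\big)d\pi\le2\theta^2\int e^{2\theta f}h_s^2\,d\pi .$$
Therefore $\int e^{\theta(f(u)-f(v))}dQ_t\le\|e^{\theta f}h_t\|_2\le e^{\theta^2t}$. It follows that $Q_t(|f(u)-f(v)|^2>a)\le2e^{-a/4t}$, and so
$$\int\max_i|f_i(u)-f_i(v)|^2dQ_t\le\int_0^\infty\min\{1,2Ne^{-a/4t}\}\,da=4t\log(2eN).$$
Apply (1) to $d(x,y)=\max_i|f_i(x)-f_i(y)|$ and let $t\to0$. Q.E.D.

### 1.3 Known Results Under Nonnegative Curvature

A general reference for this subsection is [1].

**(a) Bismut's formula** [3, 12]. Let $\pi$ be regular and let $Y$ be the diffusion started at $y$. There are a standard Brownian motion $B$ in $T_yM$ and an adapted process of linear maps $W_r$ of $T_yM$, with $\|W_r\|\le1$, such that for bounded continuous $f$,
$$\nabla P^sf(y)=\frac1{s\sqrt2}\,E\Big[f(Y_s)\int_0^sW_r\,dB_r\Big]. \tag{4}$$
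In particular,
$$\|P^s(x,\cdot)-P^s(y,\cdot)\|_{TV}\le\operatorname{dist}(x,y)/\sqrt{2s}. \tag{5}$$

The next three facts concern setting (M). There $p_t(x,y)$ denotes the density of $P^t(x,\cdot)$ with respect to $\pi$.

**(b) Hamilton's estimate** [13]. If $0<f\le e^k$, then $\sqrt{k-\log P^sf}$ is $1/(2\sqrt s)$-Lipschitz.

**(c) An upper bound on the kernel.** Wang's Harnack inequality [24] states that $(P^sf(x))^2\le P^s(f^2)(y)\,e^{\operatorname{dist}(x,y)^2/2s}$. Integration in $y$ gives $p_{2s}\le e^{D^2/2s}$, where $D$ is the diameter. Cheng [8] proved $\lambda D^2\le2n(n+4)$. Hence
$$p_t\le\exp\big(10n^2/(\lambda t)\big). \tag{6}$$

**(d) Isoperimetry.** Let $\operatorname{Per}$ denote perimeter with respect to $\pi$. Then $\|\mathbf 1_A-P^t\mathbf 1_A\|_1\le\sqrt{2t}\operatorname{Per}(A)$, by Ledoux [18]. The isoperimetric profile is concave (see [21]), so Cheeger's constant is $h=2\inf\{\operatorname{Per}(A):\pi(A)=1/2\}$. Cheeger's inequality [5] is $\lambda\ge h^2/4$.

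Finally, we need the fact that short steps are nearly Gaussian. Let $\mathsf N_u$ be the standard Gaussian measure on $T_uM$. Fix an open set $\Omega$ with compact closure in $S$. For a measure $\mu$ on $M$, let $G^\mu_{t,R}$ be the image of $\mu(du)\mathsf N_u(d\xi)$, restricted to $\{u\in\Omega,\ |\xi|\le R\}$, under the map
$$(u,\xi)\mapsto\big(u,\exp_u(\sqrt{2t}\,\xi)\big). \tag{7}$$

**Lemma 1.3.** *In setting (M) or (L), for each $R$ we have $G^\pi_{t,R}\le2Q_t$ for all sufficiently small $t$.*

**Proof.** See Appendix.

## 2 From Partial Flows to Complete Flows

In this section $P$ is any reversible kernel with gap $g>0$. We show that a flow serving most pairs can be completed at an additional cost of order $1/g$. We begin with a version of the usual decomposition of a network flow into paths.

**Lemma 2.1.** *Let $j$ be a finite measure on $S^2$, with first and second marginals $j^{\rm out}$ and $j^{\rm in}$. Let $\nu_0,\nu_1$ be finite measures with $j^{\rm out}-j^{\rm in}=\nu_0-\nu_1$. Then some measure on paths has source $\nu_0$, sink $\nu_1$ and traffic at most $j$.*

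**Proof.** Put $\sigma=\nu_0+j^{\rm in}=\nu_1+j^{\rm out}$. Write $j(du,dv)=\sigma(du)K(u,dv)$ with $K$ sub-Markov. Then $\nu_1=(1-K1)\sigma$. Start from $\nu_0$, move according to $K$, and stop at $u$ with probability $1-K1(u)$.

Since $\sigma=\nu_0+\sigma K$, induction gives $\sum_{k\ge0}\nu_0K^k\le\sigma$. So almost every path is finite, the traffic is at most $j$, and the sink is at most $\nu_1$. The sink has mass $\nu_0(S)=\nu_1(S)$, so it equals $\nu_1$. Q.E.D.

The next lemma is a flow version of the ground state representation of a Dirichlet form.

**Lemma 2.2.** *If $\pi(A)\ge1/2$, there is a flow with source $\pi$, sink at most $6\pi|_A$ and load at most $(6/g)Q$.*

**Proof.** Let $f\in L^2(\pi)$ have mean $m$. Then $|m|\sqrt{\pi(A)}\le\|f\mathbf 1_A\|_2+\|f-m\|_2$, which gives
$$\|f\|_2^2\le5\big(\operatorname{Var}_\pi f+\|f\mathbf 1_A\|_2^2\big).$$
So the operator $H=I-P+g\mathbf 1_A$ satisfies $H\ge g/5$. Moreover, $e^{-sH}=e^{-s(1+g)}e^{s(P+g\mathbf 1_{A^c})}$ preserves positivity. Put $\eta=g/6$ and $h=\eta\int_0^\infty e^{-s(H-\eta)}1\,ds$. Then $h\in L^2(\pi)$, $h\ge0$, and
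$$(I-P)h=\eta(h+1)-gh\mathbf 1_A.$$

Let $j(du,dv)=(h(u)-h(v))_+Q(du,dv)$. By the symmetry of $Q$, the measure $j^{\rm out}-j^{\rm in}$ has $\pi$-density $(I-P)h$. Lemma 2.1 gives a path measure with source $\eta(h+1)\pi$, sink $gh\,\pi|_A$ and traffic at most $j$. The function $h$ strictly decreases along almost every path.

Multiply this path measure by $1/(\eta(h(\gamma_0)+1))$, and assign the weights
$$\alpha_i=\frac{h(\gamma_{i-1})-h(\gamma_i)}{h(\gamma_0)+1}.$$
Their sum is at most $1$. The new source is $\pi$. Since $h(\gamma_0)\ge h(\gamma_b)$, the new sink is at most $(g/\eta)\pi|_A$. In the load, the factors $h(\gamma_0)+1$ cancel. So the load is at most $j(du,dv)/(\eta(h(u)-h(v)))\le Q/\eta$. Q.E.D.

**Theorem 2.3.** *Suppose that a flow $\mathbf F$ has load at most $\rho_0Q$, and that the minimum of its demand and $\pi\otimes\pi$ has mass at least $7/8$. Then*
$$\rho(P)\le96\rho_0+48/g .$$

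**Proof.** Multiplying $\mathbf F$ by a $[0,1]$-valued function of the endpoints, we may assume that its demand is $r\,\pi\otimes\pi$, with $0\le r\le1$ and $\iint r\,d\pi\,d\pi\ge7/8$. By Markov's inequality, the set
$$A=\Big\{x:\int r(x,z)\pi(dz)\ge3/4\Big\}$$
has measure at least $1/2$. For $x,y\in A$ we have $\int r(x,z)r(y,z)\pi(dz)\ge1/2$.

Take two independent paths from Lemma 2.2, running from $X$ to $X_1$ and from $Y$ to $Y_1$. Given these, choose $Z$ with law proportional to $r(X_1,z)r(Y_1,z)\pi(dz)$. The laws of $(X_1,Z)$ and $(Y_1,Z)$ are each at most $12r\,\pi\otimes\pi$. Join $X_1$ to $Z$, and $Y_1$ to $Z$, by sampling $\mathbf F$ conditionally on the endpoints. Each of these two pieces has load at most $12\rho_0Q$.

Concatenate the four pieces in the order $X,X_1,Z,Y_1,Y$, reversing the last two, and divide all weights by $4$. The demand is $\pi\otimes\pi$. Since $Q$ is symmetric, the load is at most $4(12/g+24\rho_0)Q$. Q.E.D.

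## 3 From the Heat Flow to Discrete Paths

We cut the space into small cells and let the mass of each cell spread by the heat equation for a time $T$. This produces one flux vector field for each cell. The main point is that all these fluxes can be carried together by a single supply of Gaussian steps, of intensity $O(\sqrt T)$. The intensity depends neither on the dimension nor on the number of cells.

Throughout this section, $\mu$ is a regular measure on $M$, with semigroup $P_\mu^s$ and mixing function $\beta_\mu$. It serves as an approximation to $\pi$; in setting (M) we take $\mu=\pi$. The set $\Omega$ is as in Section 1.3, and $\chi\in C_c^\infty(\Omega)$ satisfies $0\le\chi\le1$.

### 3.1 Sharing the Gaussian Steps

Let $f_1,\dots,f_N\in C_c^\infty(M)$ be nonnegative with $\sum_if_i\le1$. Define
$$w_i=-\int_0^T\nabla P_\mu^sf_i\,ds,\qquad\text{so that}\qquad\operatorname{div}_\mu w_i=f_i-P_\mu^Tf_i. \tag{8}$$
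These gradient fields are smooth by elliptic regularity.

**Lemma 3.1.** *For $\theta\in T_yM$ we have $\sum_i|\langle w_i(y),\theta\rangle|\le\sqrt{2T}\,|\theta|$. Moreover, there are nonnegative, smooth, compactly supported functions $\varphi_i$ on the tangent bundle of $\Omega$ such that*
$$\sum_i\varphi_i\le2\sqrt{2T},\qquad\int\xi\,\varphi_i(y,\xi)\,\mathsf N_y(d\xi)=\chi(y)w_i(y). \tag{9}$$

**Proof.** Let $\mathsf N$ be the standard Gaussian measure on $\mathbb R^n$. Define the convex set
$$\mathcal Z_0=\Big\{\Big(\int\xi F_i(\xi)\,\mathsf N(d\xi)\Big)_{i\le N}:\ F_i\in C_c^\infty(\mathbb R^n),\ F_i\ge0,\ \sum_iF_i\le1\Big\}\subset(\mathbb R^n)^N,$$
and let $\mathcal Z$ be its closure. By truncation and mollification, $\mathcal Z$ contains the points obtained from all Borel $F_i\ge0$ with $\sum_iF_i\le1$.

Every sufficiently short vector equals $\int\xi F\,d\mathsf N$ for a bump function with $0\le F\le1/N$. So $0$ is an interior point of $\mathcal Z$, and convexity gives
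$$\tfrac12\mathcal Z\subset\operatorname{int}\mathcal Z\subset\mathcal Z_0 .$$

Fix $y$ and identify $T_yM$ with $\mathbb R^n$ by an orthonormal frame. We complete the martingale in (4) to a Gaussian vector, a device of Maurey that is also used in [11]. With $B'$ an independent Brownian motion, put
$$\xi_s=s^{-1/2}\int_0^s\big(W_r\,dB_r+(I-W_rW_r^*)^{1/2}dB_r'\big).$$
By Lévy's characterization, $\xi_s$ has law $\mathsf N$. Formula (4) gives $\sqrt{2s}\,\nabla P_\mu^sf_i(y)=E[f_i(Y_s)\xi_s]$. Taking $F_i(\xi)=E[f_i(Y_s)\mid\xi_s=-\xi]$, we obtain
$$\big(-\sqrt{2s}\,\nabla P_\mu^sf_i(y)\big)_{i\le N}\in\mathcal Z .$$
Since $\int_0^T(2s)^{-1/2}ds=\sqrt{2T}$, it follows that $(w_i(y))_i\in\sqrt{2T}\,\mathcal Z$. The first claim now follows from $\int|\langle\xi,\theta\rangle|\,d\mathsf N\le|\theta|$.

Near any point $y_0$, choose a smooth orthonormal frame. The point $z(y)=(w_i(y))_i/(2\sqrt{2T})$ lies in $\operatorname{int}\mathcal Z$. So, for $y$ near $y_0$, it lies inside a fixed full-dimensional simplex with vertices in $\mathcal Z_0$. Its barycentric coordinates are smooth in $y$. Use them to combine the functions $F_i$ belonging to the vertices, and multiply by $2\sqrt{2T}$. This solves (9) near $y_0$, with $1$ in place of $\chi$.

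Finally, write $\chi$ as a finite sum of nonnegative smooth functions supported in such neighbourhoods. Add up the local solutions multiplied by these functions. Q.E.D.

### 3.2 Construction of the Paths

**Theorem 3.2.** *Consider setting (M) or (L), with $\mu,\Omega,\chi$ as above and $T>0$. Assume that*

*(i) $\|\mu-\pi\|_{TV}\le1/50$, and $\mu\le2\pi$ on $\Omega$;*

*(ii) $\beta_\mu(T)\le1/100$;*

*(iii) $\int(1-\chi+\sqrt T\,|\nabla\chi|)\,d\mu\le1/200$.*

*Then $\kappa_+\le C(T+1/\lambda)$.*

**Proof.** Write $\ell=\sqrt{T/t}$. By (i) and Lemma 1.3, for each fixed $R$ and small $t$,
$$G^\mu_{t,R}\le4Q_t. \tag{10}$$
The cells and the functions $\varphi_i$ below are chosen independently of $t$. In this proof $c_n$ and $C_n$ denote positive constants depending only on $n$.

*Step 1. The cells.* Fix a small $r>0$, to be specified at the end of this step. By (iii), $\mu(\Omega)\ge0.995$. Vitali's covering theorem gives finitely many disjoint geodesic balls $U_i\subset\Omega$, of radii $r_i\le r$, with total $\mu$-measure greater than $0.99$. We take them so small that on each $U_i$:

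* normal coordinates distort lengths of tangent vectors by a factor of at most $2$;
* the density of $\mu$ is within a factor $2$ of its value $q_i$ at the centre.

Choose $f_i\in C_c^\infty(U_i)$ with $0\le f_i\le1$, so that $m_i=\int f_i\,d\mu$ satisfies $m_i\ge\mu(U_i)/2$ and $\sum_im_i\ge0.99$.

Inside a cell we use the uniform paths of [25, 26]. For $a,a'\in U_i$, the *link* from $a$ to $a'$ is the straight segment in normal coordinates, cut into $b_i=\lceil r_i/\sqrt t\rceil$ equal steps. Give $(a,a')$ the measure $m_i^{-1}(f_i\mu)\otimes(f_i\mu)$, whose coordinate density is at most $C_nq_ir_i^{-n}$.

The linear map from $(a,a')$ to the $k$th edge has Jacobian $b_i^{-n}$. So for small $t$ each edge has density at most $C_nq_it^{-n/2}$. It lies in $\{(u,v)\in U_i^2:\operatorname{dist}(u,v)\le4\sqrt t\}$, where $G^\mu_{t,3}$ has density at least $c_nq_it^{-n/2}$. The sets $U_i^2$ are disjoint. Hence, by (10), the total traffic of the links is at most $C_nrt^{-1/2}Q_t$.

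We choose $r$, depending only on $n$ and $T$, so that for small $t$ the links have at most $\ell$ edges each and total traffic at most $\ell Q_t$.

*Step 2. Discrete fluxes.* Apply Lemma 3.1 to these $f_i$, and put $\varepsilon=\sqrt{2t}$. Let $j_i$ be the image of $\varepsilon^{-1}\varphi_i(u,\xi)\,\mu(du)\mathsf N_u(d\xi)$ under (7). Choose $R$ so that all $\varphi_i$ vanish for $|\xi|>R$. By (9) and (10),
$$\sum_ij_i\le2\ell\,G^\mu_{t,R}\le8\ell\,Q_t,\qquad\sum_ij_i(M^2)\le2\ell. \tag{11}$$

We claim that $j_i^{\rm out}-j_i^{\rm in}$ converges in total variation to $\operatorname{div}_\mu(\chi w_i)\,\mu$ as $t\to0$. The geodesic flow $\Phi_\varepsilon$ preserves $\operatorname{vol}(du)\mathsf N_u(d\xi)$. Put $H_i=\varphi_i\,d\mu/d\mathrm{vol}$. Then $j_i^{\rm out}-j_i^{\rm in}$ has volume density
$$\int\varepsilon^{-1}(H_i-H_i\circ\Phi_{-\varepsilon})(u,\xi)\,\mathsf N_u(d\xi).$$
This converges in $L^1$, because $H_i$ is smooth and compactly supported. To identify the limit, take $\psi\in C_c^\infty(M)$. By (9),
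$$\int(\psi(u)-\psi(v))\,j_i(du,dv)\longrightarrow-\int\langle\nabla\psi,\chi w_i\rangle\,d\mu .$$
This proves the claim.

Define signed measures $\zeta_i$, of total mass zero, by
$$j_i^{\rm out}-j_i^{\rm in}=(f_i-m_i)\mu+\zeta_i .$$
By (8), the measure $\zeta_i$ converges to the measure with $\mu$-density
$$(\chi-1)(f_i-P_\mu^Tf_i)+(m_i-P_\mu^Tf_i)+\langle\nabla\chi,w_i\rangle .$$
Summed over $i$, the $L^1(\mu)$ norms of the three terms are at most
$$2\int(1-\chi)\,d\mu,\qquad2\beta_\mu(T),\qquad\sqrt{2T}\int|\nabla\chi|\,d\mu,$$
respectively. Here we used $\sum_if_i\le1$ and Lemma 3.1. The negative part $\zeta_i^-$ carries half of the variation of $\zeta_i$. So (ii) and (iii) give $\sum_i\zeta_i^-(M)\le0.02$ for small $t$.

*Step 3. Paths out of a cell.* Lemma 2.1 gives a path measure with source $\nu_0=f_i\mu+\zeta_i^+$, sink $\nu_1=m_i\mu+\zeta_i^-$ and traffic at most $j_i$. Multiply it by
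$$\frac{d(f_i\mu)}{d\nu_0}(\gamma_0)\cdot\frac{d(m_i\mu)}{d\nu_1}(\gamma_b).$$
The first factor reduces the mass to $m_i$, and the second removes at most $\zeta_i^-(M)$ more. Then discard all paths with more than $200\ell$ edges. By (11), this costs mass at most $0.01$, summed over all cells.

Call the result $\mathbf F_i$, and let $\tilde m_i\le m_i$ be its mass. Its source is at most $f_i\mu$, its sink is at most $m_i\mu$, and its traffic is at most $j_i$. Also $\sum_i\tilde m_i\ge0.96$.

*Step 4. Pairing.* Take a pair of paths from $\sum_im_i^{-1}\mathbf F_i\otimes\mathbf F_i$. Follow the first backwards to its starting point, take the link to the starting point of the second, and follow the second forwards.

The demand is at most $\sum_im_i\,\mu\otimes\mu\le\mu\otimes\mu$. By the Cauchy–Schwarz inequality, its mass is
$$\sum_i\tilde m_i^2/m_i\ge\Big(\sum_i\tilde m_i\Big)^2\ge0.92 .$$
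By (i), its minimum with $\pi\otimes\pi$ has mass at least $0.88>7/8$.

Each path has at most $401\ell$ edges. By Step 1, (11) and the symmetry of $Q_t$, the traffic is at most $17\ell Q_t$. In particular, almost every path stays in $S$. Give each edge the weight $1/(401\ell)$. The load is then at most $7000(T/t)Q_t$, and Theorem 2.3 yields
$$t\rho(P^t)\le96\cdot7000\,T+\frac{48t}{1-e^{-\lambda t}}$$
for all small $t$. Q.E.D.

## 4 Brownian Motion on a Closed Manifold of Nonnegative Ricci Curvature

This section concerns setting (M). For $k\ge0$ put
$$\beta(t,k)=\iint\big(p_t(x,y)-e^k\big)_+\,\pi(dx)\pi(dy),$$
so that $\beta(t,0)=\beta(t)$.

### 4.1 Path Bounds and the Mixing Time

We first record some standard consequences of Section 1.3.

**Lemma 4.1.** *For $t,s>0$ and $k\ge0$,*
$$\beta(t+s)\le\beta(t,k)+e^{k/2-\lambda s}. \tag{12}$$
*Moreover, $1/9\le\lambda\tau\le11n$.*

**Proof.** Let $f_x=\min\{p_t(x,\cdot),e^k\}$. Then $\pi(f_x)\le1$ and $\|f_x\|_2^2\le e^k$. Also
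$$(p_{t+s}(x,\cdot)-1)_+\le P^s\big(p_t(x,\cdot)-f_x\big)+|P^sf_x-\pi(f_x)| .$$
Integration gives (12). By (6), $\beta(n/\lambda,10n)=0$. Taking $s=(5n+5)/\lambda$ in (12) gives $\tau\le11n/\lambda$.

If $t>\tau$ and $\pi(A)=1/2$, then $\|\mathbf 1_A-P^t\mathbf 1_A\|_1=2Q_t(A\times A^c)\ge0.48$. By Section 1.3(d), $h\ge0.96/\sqrt{2t}$, and hence $\lambda\ge1/(9t)$. Q.E.D.

In (12), the spectral gap needs a time of order $k/\lambda$ to flatten a density of height $e^k$. The next lemma shows that a path bound does much more: it halves $k$ in a time independent of $k$. The use of Hamilton's estimate follows Ledoux's semigroup treatment [19] of E. Milman's results on concentration and isoperimetry.

**Lemma 4.2.** *Suppose $\kappa_-<\infty$ and put $s=192\kappa_-$. Then for $t>0$ and $k\ge24$,*
$$\beta(t+s,k/2)\le\beta(t,k)+1/k .$$

**Proof.** With $f_x$ as above, put $u_x=P^sf_x$. Then $0<u_x(y)\le\min\{e^k,p_{t+s}(x,y)\}$. Let $A_x=\{y:u_x(y)>e^{k/2}\}$. We have
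$$\beta(t+s,k/2)\le\beta(t,k)+\iint u_x(y)\mathbf 1_{A_x}(y)\,\pi(dx)\pi(dy).$$
Let $A$ be the set of $y$ such that $\pi\{x:y\in A_x\}\ge e^{-2k}$. The integral over $x$ is at most $e^{-k}$ when $y\notin A$, and it is always at most $1$. So the double integral is at most $e^{-k}+\pi(A)$. It is therefore enough to prove $\pi(A)\le1/(6k)$.

Sample $N=\lceil e^{2k}\rceil$ independent points $x_i$ from $\pi$. Each $y\in A$ belongs to $U=\bigcup_iA_{x_i}$ with probability at least $1-e^{-1}$. We can therefore fix the points so that $\pi(U)\ge\pi(A)/2$. Define
$$\psi_i=\sqrt{k-\log u_{x_i}},\qquad\Psi=\max_i\big(\pi(\psi_i)-\psi_i\big).$$
By Section 1.3(b), all these functions are $1/(2\sqrt s)$-Lipschitz.

We have $\psi_i\ge(k-\log_+u_{x_i})/\sqrt k$ and $\int\log_+u_{x_i}\,d\pi\le1$. Hence $\pi(\psi_i)\ge\sqrt k\,(1-1/k)$. On $A_{x_i}$ we have $\psi_i\le\sqrt{k/2}$. Since $k\ge24$, it follows that $\Psi\ge\sqrt k/4$ on $U$.

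On the other hand, $\log(2eN)\le3k$. Jensen's inequality and Lemma 1.2 give
$$\pi(\Psi)\le E\max_i|\psi_i(X)-\psi_i(X')|\le\sqrt{3k\kappa_-/s}=\sqrt k/8 .$$
The Poincaré inequality and (2) give $\operatorname{Var}_\pi\Psi\le1/(4s\lambda)\le1/768$. By Chebyshev's inequality, $\pi(U)\le64/(768k)=1/(12k)$. Q.E.D.

**Theorem 4.3.** *For Brownian motion on a closed connected $n$-dimensional Riemannian manifold with nonnegative Ricci curvature,*
$$\frac{c\,\tau}{\log(n+1)}\le\kappa_-\le\kappa_+\le C\tau \tag{13}$$
*and*
$$1\le\lambda\kappa_-\le\lambda\kappa_+\le Cn. \tag{14}$$

**Proof.** Apply Theorem 3.2 with $\mu=\pi$, $\Omega=M$, $\chi=1$ and $T=2\tau$. Since $1/\lambda\le9\tau$, we obtain $\kappa_+\le C\tau$. Now (14) follows from (2) and Lemma 4.1.

For the first inequality of (13), let $J\ge8$ be the least integer with $2^J\ge10n^2$. By (6), $\beta(1/\lambda,2^J)=0$. Apply Lemma 4.2 successively with $k=2^J,2^{J-1},\dots,2^9$. This gives
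$$\beta\big(1/\lambda+192(J-8)\kappa_-,\ 256\big)\le2^{-8}.$$
Now use (12) with $s=134/\lambda$. Since $2^{-8}+e^{-6}<1/100$, we obtain
$$\tau\le135/\lambda+192(J-8)\kappa_-\le C\kappa_-\log(n+1),$$
where the last step uses (2). Q.E.D.

### 4.2 Flat Tori

Two higher-dimensional versions of the modulo diffusion of [26] show that the outer inequalities in (13) and (14) are sharp in order.

**Example 4.4.** *On a product of $n$ equal circles, $\lambda\kappa_+\le4\log4$ and $\lambda\tau\ge c\log(n+1)$. The first bound also holds for reflecting Brownian motion in a cube.*

Let $m=\lceil\sqrt{\log4/(\lambda t)}\rceil$ and $s=m^2t$. On one circle, the wrapped $N(0,2s)$ law has density
$$p(a)=1+2\sum_{k\ge1}e^{-k^2\lambda s}\cos(k\sqrt\lambda\,a)$$
with respect to the uniform law. Since $e^{-\lambda s}\le1/4$, we have $p\ge0.49$ and $|p*p-1|\le0.13$. So
$$p(a)p(a')+1-(p*p)(a+a')$$
is a probability density. Both marginals equal $p$, and $a+a'$ is exactly uniform.

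Lift $a$ and $a'$ to real $N(0,2s)$ variables, and take $n$ independent copies of the pair. This gives vectors $Z,Z'$, each with law $N(0,2sI)$, whose sum is uniform on the torus. From an independent uniform point, take $m$ steps equal to $Z/m$ and then $m$ steps equal to $Z'/m$. The endpoints are independent, and every edge has law exactly $Q_t$. Equal weights give $\rho(P^t)\le4m^2$, so $\lambda\kappa_+\le4\log4$.

Folding each circle onto an interval preserves the gap, and sends $\pi$ and $Q_t$ to their counterparts for the cube. This proves the claim for the cube.

On the torus, the statistic $\sum_i\cos(\sqrt\lambda\,(v_i-u_i))$ has mean $ne^{-\lambda t}$ under $Q_t$ and mean $0$ under $\pi\otimes\pi$. Both variances are at most $n$. By Chebyshev's inequality, $\beta(t)\ge1/2$ whenever $ne^{-\lambda t}\ge4\sqrt n$. Together with Lemma 4.1, this gives the bound on $\tau$.

**Example 4.5.** *For every $n$ there is a flat $n$-torus with $\lambda\kappa_-\ge cn$, and hence with $\kappa_-\ge c\tau$.*

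We use tori of the kind that Khot and Naor [17] used in their nonembeddability theorems. By the Minkowski–Hlawka theorem, there is a lattice $\Lambda$ of covolume $1$ whose dual has no nonzero vector shorter than $c\sqrt n$. So $M=\mathbb R^n/\Lambda$ has $\lambda\ge cn$.

Since $M$ has volume $1$, balls of radius $c\sqrt n$ have measure at most $1/2$ for a suitable $c$. Hence $\iint\operatorname{dist}^2d\pi\,d\pi\ge cn$. On the other hand, $\int\operatorname{dist}^2dQ_t\le2nt$. By (1), $\kappa_-\ge c$. Thus $\lambda\kappa_-\ge cn$, and Lemma 4.1 gives $\kappa_-\ge c\tau$.

## 5 n-Dimensional Diffusion with a Log-Concave Invariant Density

In setting (L) the loss in Example 4.5 cannot occur. To verify condition (ii) of Theorem 3.2, we use the following auxiliary estimate.

**Lemma 5.1.** *Let $\mu$ be a regular log-concave measure on $\mathbb R^n$ with spectral gap at least $\lambda$. Then $\beta_\mu(t+1/\lambda)\le\sqrt n\,e^{-\lambda t/4}$ for all $t\ge0$.*

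**Proof.** See Appendix.

**Theorem 5.2.** *For the diffusion of any log-concave density on $\mathbb R^n$, and in particular for reflecting Brownian motion in any convex body,*
$$1\le\lambda\kappa_-\le\lambda\kappa_+\le C\log(n+1).$$

**Proof.** Only the last inequality remains to be proved. Put $T=(1+4\log(100\sqrt n))/\lambda$. We construct $\mu,\Omega,\chi$ satisfying the conditions of Theorem 3.2. We may assume $0\in S$.

For $0<\theta<1$, let $q_\theta(x)=\theta^{-n}q(x/\theta)$. Log-concavity gives $q(\theta y)\ge q(y)^\theta q(0)^{1-\theta}$, and therefore
$$q_\theta\le\theta^{-n}\big(\sup q/q(0)\big)^{1-\theta}q .$$
Fix $\theta$ so close to $1$ that $q_\theta\le1.01\,q$. The total variation distance between the two densities is then at most $0.01$.

Choose $\chi_0\in C_c^\infty(\mathbb R^n)$, with values in $[0,1]$, such that
$$\int(1-\chi_0+\sqrt T\,|\nabla\chi_0|)\,q_\theta\,dx<1/200. \tag{15}$$
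The set $\theta\overline S\cap\operatorname{supp}\chi_0$ is a compact subset of $S$. Let $\chi_1\in C_c^\infty(S)$ take values in $[0,1]$ and equal $1$ near this set, and put $\chi=\chi_0\chi_1$. Then $\chi=\chi_0$ near every point of $\theta\overline S$, so (15) holds for $\chi$ as well. Let $\Omega$ be an open neighbourhood of $\operatorname{supp}\chi$ with compact closure in $S$.

Let $\mu$ be the convolution of $q_\theta\,dx$ with $N(0,sI)$. Its potential is smooth, with Hessian between $0$ and $I/s$, so $\mu$ is regular. Poincaré constants are subadditive under convolution. Thus the reciprocal of the gap of $\mu$ is at most $\theta^2/\lambda+s$, which is at most $1/\lambda$ for small $s$. Lemma 5.1 then gives (ii).

As $s\to0$, the density of $\mu$ tends to $q_\theta$ in $L^1$. This gives (iii) and the first part of (i). The density of $\mu$ is also at most $1.01\,q*N(0,sI)$. Since $q$ is bounded, and is continuous and positive on $S$, this is at most $2q$ on $\overline\Omega$ for small $s$. This completes (i).

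Theorem 3.2 now gives $\kappa_+\le C\log(n+1)/\lambda$. Q.E.D.

**Example 5.3.** *For reflecting Brownian motion in the simplex $\{x\in\mathbb R^n:x_i\ge0,\ \sum_ix_i\le1\}$, we have $\lambda\kappa_-\ge c\log(n+1)$.*

The simplex has $\lambda\ge cn^2$, by Barthe and Wolff [2]. A uniform point can be written as $X_i=\eta_i/\Sigma$, where $\eta_1,\dots,\eta_{n+1}$ are independent standard exponential variables with sum $\Sigma$. Since $\Sigma$ is independent of $X$, we have $E\max_{i\le n}X_i=h_n/(n+1)$, where $h_n=\sum_{k\le n}1/k$. By Jensen's inequality,
$$E\max_i|X_i-X_i'|\ge\frac{h_n-1}{n+1}.$$
Lemma 1.2, applied to the coordinate functions, gives
$$\kappa_-\ge\frac{(h_n-1)^2}{4(n+1)^2\log(2en)}.$$
This proves the claim for $n\ge2$, and (2) covers $n=1$.

**Remarks.** 1. By (1), Theorem 5.2 contains a Poincaré inequality for maps into arbitrary metric spaces. For log-concave $\pi$ and every measurable pseudometric $d$,
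$$\iint d^2\,d\pi\,d\pi\le\frac{C\log(n+1)}\lambda\,\liminf_{t\to0}\frac1t\int d^2\,dQ_t .$$
This is a log-concave counterpart of the Gaussian inequality of [22]. The computation in Example 5.3 shows that the logarithm is needed. For related comparisons when $d$ comes from a norm, see Eldan and Lehec [11].

2. Bizeul, Klartag and Lehec [4], using a criterion of Song and Zhang, proved that $\lambda\ge c$ for every log-concave measure with identity covariance. For these measures, Theorem 5.2 gives $\kappa_+\le C\log(n+1)$. Our proofs do not use their theorem.

3. Yuen [26] found that his path bound beat his limit Cheeger bound on an interval. In high dimension, paths can be much weaker than isoperimetry. In both of our settings, the isoperimetric Cheeger inequality is sharp up to a universal factor [18, 21]. By contrast, every limit path bound loses a factor of order $\log n$ on the simplex, and of order $n$ on the tori of Example 4.5.

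## 6 Conclusion and Future Research

With random weighted paths, the worst-case loss of the limit path method has exact order $\log(n+1)$ for log-concave diffusions on $\mathbb R^n$. It has exact order $n$ for closed connected manifolds of nonnegative Ricci curvature. On these manifolds the method determines the average mixing time up to a logarithm of the dimension.

Several questions remain. First, Lemma 4.2 uses paths only through (2) and (3). So in setting (M) the best constant in (3) determines $\kappa_\pm$ up to a factor $C\log(n+1)$. We do not know whether it determines them up to a universal factor.

Second, our paths are random and are built from the heat semigroup. It would be useful to have explicit paths of the same quality, or to know whether one path per pair suffices.

Third, Theorem 3.2 does not say how small $t$ must be. A quantitative version might give path bounds for Metropolis chains at the step sizes used in practice.

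## Appendix

**Proof of Lemma 1.3.** Let $g_t(r)$ be the value of the $N(0,2tI_n)$ density at distance $r$ from the origin.

In setting (M), the heat kernel with respect to volume is at least $g_t(\operatorname{dist}(u,v))$, by Cheeger and Yau [7]. On balls of radius $R\sqrt{2t}$, the map $\exp_u$ is injective for small $t$, and its Jacobian tends to $1$ uniformly. This proves the lemma in this case.

In setting (L), choose an open set $\Omega'\supset\overline\Omega$ with compact closure in $S$. The convex function $V$ is Lipschitz on $\Omega'$. Until it leaves $\Omega'$, the diffusion solves $dY=-\nabla V(Y)\,ds+\sqrt2\,dB$, with bounded drift. By Girsanov's theorem, for almost all $(u,v)$ its transition density is at least $g_t(|u-v|)\,E[\mathbf 1_Fe^Z]$. Here the expectation is over the Brownian bridge $\omega$ from $u$ to $v$ in time $t$, with variance parameter $2$. The event $F$ is that $\omega$ stays in $\Omega'$, and
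$$Z=\frac12\int_0^t\langle b(\omega_s),d\omega_s\rangle-\frac14\int_0^t|b(\omega_s)|^2ds,\qquad b=-\mathbf 1_{\Omega'}\nabla V .$$

The bridge has drift $(v-\omega_s)/(t-s)$. The expected time integral of the norm of this drift is at most $|v-u|+C\sqrt{nt}$. Hence $E|Z|\to0$ and the probability of $F$ tends to $1$, uniformly over $u\in\Omega$ and $|v-u|\le R\sqrt{2t}$. So $E[\mathbf 1_Fe^Z]\ge1/2$ for small $t$. Q.E.D.

**Proof of Lemma 5.1.** Write $\mu=e^{-V}dx$, let $L$ be its generator, and put $H=\nabla^2V$. We use the quadratic form of the Witten Laplacian on vector fields, as in Helffer and Sjöstrand [14]:
$$\mathcal E(v)=\int\big(\|\nabla v\|_{HS}^2+\langle Hv,v\rangle\big)d\mu,\qquad v\in C_c^\infty(\mathbb R^n;\mathbb R^n).$$
Two integrations by parts give
$$\int(\operatorname{div}_\mu v)^2d\mu=\int\Big(\sum_{i,j}\partial_iv_j\,\partial_jv_i+\langle Hv,v\rangle\Big)d\mu\le\mathcal E(v).$$
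Let $\bar x$ be the mean of $\mu$ and let $\theta$ be a unit vector. Since $\operatorname{Var}_\mu\langle x,\theta\rangle\le1/\lambda$,
$$\int\langle v,\theta\rangle\,d\mu=-\int\langle x-\bar x,\theta\rangle\operatorname{div}_\mu v\,d\mu\le\sqrt{\mathcal E(v)/\lambda}.$$
The Poincaré inequality also gives $\sum_i\operatorname{Var}_\mu v_i\le\mathcal E(v)/\lambda$. Therefore
$$\mathcal E(v)\ge\frac\lambda2\int|v|^2d\mu. \tag{16}$$

Let $Y_t^x$ solve $dY=-\nabla V(Y)\,dt+\sqrt2\,dB$ from $x$, with the same $B$ for all $x$. Its derivative $J_t$ with respect to $x$ satisfies $\dot J_t=-H(Y_t^x)J_t$, so $\|J_t\|\le1$. Define a contraction semigroup on matrix-valued functions in $L^2(\mu)$, with the Hilbert–Schmidt norm, by
$$\mathcal S_tA(x)=E\big[J_t^*A(Y_t^x)J_t\big].$$
By Itô's formula, its generator acts on smooth compactly supported $A$ as $LA-HA-AH$. This operator is essentially self-adjoint, since $L$ is essentially self-adjoint and $H$ is bounded.

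Apply (16) to each column of $A$, and use $\operatorname{tr}(AHA^*)\ge0$. This shows that the generator is at most $-\lambda/2$. Hence
$$\int E\|J_t\|_{HS}^2\,d\mu=(I,\mathcal S_tI)_{L^2(\mu)}\le ne^{-\lambda t/2}.$$

Let $X,X'$ be independent with law $\mu$, and independent of $B$. For fixed $B$, apply the Poincaré inequality to the coordinates of $x\mapsto Y_t^x$. Averaging over $B$ gives
$$E|Y_t^X-Y_t^{X'}|^2\le\frac{2n}\lambda e^{-\lambda t/2}.$$
By the convexity of total variation and (5) with $s=1/\lambda$,
$$\beta_\mu(t+1/\lambda)\le\sqrt{\lambda/2}\;E|Y_t^X-Y_t^{X'}|\le\sqrt n\,e^{-\lambda t/4}.$$
Q.E.D.
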